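\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
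\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\prox}{\mathsf{prox}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\title{The smallest number of variables of stationary splitting schemes for convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For given matrices $\bA_1,\dots,\bA_n$, we determine how many real numbers a stationary proximal scheme must keep between iterations if it is to converge, on every convex problem $\min_\bx\sum_i g_i(\bA_i\bx)$ with a KKT point, to a fixed point that yields a solution. The schemes may be nonlinear and adaptive and may make any finite number of proximal calls per iteration, provided that the calls depend on the data in a piecewise Lipschitz way. For ordinary proximity operators and matrices in general position, the answer is the total number of rows minus the maximum, over all partitions of the terms into two groups, of the dimension shared by the two row spaces. It is then attained by a linear scheme that calls each function once, solves fixed linear systems, and has an $\cO(1/k)$ ergodic gap. The smallest number of variables is computable in polynomial time if each $\bA_i$ has one row, and is NP-hard to compute if three rows are allowed.
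\end{abstract}

\section{Introduction}

This paper is about the memory that operator splitting needs to solve
\begin{equation}\label{primal}
\min_{\bx\in\R^N}\ \sum_{i=1}^n g_i(\bA_i\bx),
\end{equation}
where each $g_i:\R^{M_i}\to\R\cup\{+\infty\}$ is proper, lower semi-continuous (l.s.c.) and convex, and is accessed through its proximity operator. Throughout, the matrices $\bA_i\in\R^{M_i\times N}$ are nonzero, and the matrix $\bA\in\R^{M\times N}$ obtained by stacking them is injective, where $M=\sum_iM_i$. Injectivity can always be arranged by restricting $\bx$ to the row space. Douglas--Rachford splitting (DRS) \cite{lions}, the method of partial inverses \cite{spingarn} and primal-dual splitting \cite{cp} are standard solvers. In general, they store auxiliary variables in addition to $\bx$.

Xue \cite{xue} asked whether such schemes can be reduced to a smallest number of variables, and whether the redundancy can be detected. Using the degenerate proximal point analysis of \cite{bredies}, that paper removes the kernel of the metric from several schemes. This reduces a given scheme, but does not tell whether another scheme could use fewer variables.

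Lower bounds are known under the name of \emph{minimal lifting}. Ryu \cite{ryu} proved that a linear scheme for the sum of three monotone operators cannot store just one vector. Malitsky and Tam \cite{mt} showed that $n-1$ vectors are necessary and sufficient for $n\ge2$ operators if each resolvent is called once. Forward steps are treated in \cite{morin}, and linear operators accessed by multiplication in \cite{abt}; see \cite{xuezhang} for a recent family of such methods. These bounds concern linear schemes that are not adapted to particular matrices $\bA_i$. Two questions remain:
\begin{enumerate}
\item \emph{For given matrices, how few variables can a convergent scheme have, if nonlinear updates and repeated calls are allowed?}
\item \emph{Is this number reached by a simple scheme, and can it be computed efficiently?}
\end{enumerate}

Let $R_S$ be the span of the rows of the matrices $\bA_i$, $i\in S$, and put
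\begin{equation}\label{lambda}
\lambda:=\max_{S\subset\{1,\dots,n\}}\ \dim(R_S\cap R_{S^c}).
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We give a formula, valid for all matrices, for the smallest number $d^\star$ of variables of a convergent stationary scheme with ordinary proximity operators (Theorems \ref{t_lower} and \ref{t_exact}). The only regularity assumption is that the calls depend on the data in a piecewise Lipschitz way. For arbitrary matrices, the scheme attaining $d^\star$ has an inner loop.

\item We construct a linear scheme with $M-\lambda$ variables that calls each $g_i$ once, in two parallel rounds (Theorem \ref{t_reduced}). It decreases a Bregman distance built from the objective, and its ergodic gap is $\cO(1/k)$.

\item We prove that this scheme is optimal, i.e., $d^\star=M-\lambda$, if the matrices are in general position, if they have scalar coefficients, or if one of them is injective (Theorem \ref{t_optimal}). General position holds for arbitrary row spaces after almost every change of coordinates in the spaces $\R^{M_i}$. For all matrices, $M-3\lambda\le d^\star\le M-\lambda$.

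\item We show that $d^\star$ is computed by matroid union for scalar coefficients, whereas computing it is NP-hard when $M_i\le3$ (Corollary \ref{c_matroid} and Theorem \ref{t_hard}).
\end{itemize}
As in the literature on lifting, we count the variables carried from one iteration to the next, and not the workspace within an iteration. Unlike \cite{abt}, we regard the matrices as known, so a scheme may solve linear systems built from them.

\section{Preliminaries}

\subsection{Notations and definitions}

We follow \cite{bc} for convex analysis. We write $[n]=\{1,\dots,n\}$, $\|\bx\|_\bM^2=\langle\bx|\bM\bx\rangle$, $\iota_C$ for the indicator function of a set $C$, and $\bP_U$ for the orthogonal projector onto a subspace $U$. For $\bM\succ\bzero$, the generalized proximity operator is
\[
\prox_g^\bM(\by)=\arg\min_\ba\ g(\ba)+\tfrac12\|\ba-\by\|_\bM^2 .
\]
For $\bM=\I/\gamma$ it is the ordinary one, $\prox_{\gamma g}$. The Bregman distance of a differentiable function $\Phi$ is $D_\Phi(\bz',\bz)=\Phi(\bz')-\Phi(\bz)-\langle\nabla\Phi(\bz)|\bz'-\bz\rangle$.

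Vectors of $\R^M$ are split into blocks $\ba_i\in\R^{M_i}$. Let
\[
\cK:=\ran\bA\times\ker\bA^\top,\qquad\dim\cK=M.
\]
A \emph{KKT pair} is a point $(\ba,\bp)\in\cK$ with $\bp_i\in\partial g_i(\ba_i)$ for all $i$. Problem \eqref{primal} is \emph{solvable} if it has a KKT pair.

A map between subsets of Euclidean spaces is \emph{piecewise Lipschitz} if its domain is a countable union of sets on each of which it is Lipschitz. Such a map need not be continuous. The class contains the locally Lipschitz maps and is closed under composition and under forming tuples.

\begin{definition}\label{d_scheme}
A \emph{scheme with $d$ variables} is a deterministic rule that produces from a state $\bz\in\R^d$ a new state $\cT\bz\in\R^d$ and an output in $\R^N$. The rule may depend on the matrices, but not on the iteration counter. It accesses the functions only through successive \emph{calls}. A call specifies an index $i$, a metric $\bM\succ\bzero$ and a point $\by$. Its answer is $\ba=\prox_{g_i}^\bM(\by)$ together with the value $g_i(\ba)$.

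The next index, the decision to stop, the new state and the output are arbitrary functions of $\bz$ and the answers received so far. For each sequence of indices, $(\bM,\by)$ is a piecewise Lipschitz function of $\bz$ and the preceding answers. The scheme is \emph{ordinary} if all its metrics are multiples of the identity.
\end{definition}

\begin{definition}\label{d_conv}
A scheme is \emph{convergent} if, for every solvable problem with the given matrices, each iteration makes finitely many calls and the following hold.

(a) From every initial state, $\bz^{k+1}=\cT\bz^k$ converges to a fixed point of $\cT$.

(b) The output at every fixed point of $\cT$ minimizes \eqref{primal}.

\noindent The least number of variables of a convergent scheme is denoted by $d^\circ$, and that of a convergent ordinary scheme by $d^\star$. Thus $d^\circ\le d^\star$.
\end{definition}

\subsection{Some existing results}\label{sec_known}

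We use the following facts. For (F1)--(F3), let $g$ be proper, l.s.c.\ and convex.

\smallskip
(F1) The map $(\bM,\by)\mapsto\prox_g^\bM(\by)$ is locally Lipschitz. Indeed, for the values $\ba,\ba'$ at $(\bM,\by)$ and $(\bM',\by')$, monotonicity of $\partial g$ gives
\[
\|\ba-\ba'\|_\bM^2\le\big\langle\bM(\by-\by')+(\bM-\bM')(\by'-\ba')\,\big|\,\ba-\ba'\big\rangle .
\]

(F2) The Moreau envelope $e(\bz)=\min_\bv g(\bv)+\frac12\|\bv-\bz\|_\bM^2$ has gradient $\bM(\bz-\prox_g^\bM(\bz))$, and $0\le D_e(\bz',\bz)\le\frac12\|\bz'-\bz\|_\bM^2$ \cite{bc}.

\smallskip
(F3) Let $V$ be a subspace. The partial inverse operator $\cS\bs=\bP_V\ba+\bP_{V^\perp}\bp$, where $\ba=\prox_g(\bs)$ and $\bp=\bs-\ba$, is firmly nonexpansive. Its iterates converge if it has a fixed point \cite{spingarn,bc}.

\smallskip
(F4) For vectors $\bc_1,\dots,\bc_n$, let $r(J)$ be the rank of $\{\bc_j\}_{j\in J}$. The largest size of a union of two independent subsets of $[n]$ is $\min_{J\subset[n]}\big(n-|J|+2r(J)\big)$. For rational vectors, two such subsets can be found in polynomial time. This is the matroid union theorem of Edmonds and Nash-Williams \cite[Chap.~42]{schrijver}.

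\smallskip
(F5) Computing the size of a maximum cut is NP-hard for simple graphs of maximum degree three \cite{yannakakis}.

\subsection{A triangular description of the KKT subspace}

For $S\subset[n]$, let $\bA_S$ be the stack of the $\bA_i$ with $i\in S$, and put $\nu(S):=\dim\ker\bA_S^\top$. Since $\nu(S)=\sum_{i\in S}M_i-\dim R_S$ and $R_S+R_{S^c}=\R^N$, we have
\begin{equation}\label{cut}
N+\nu(S)+\nu(S^c)=M-\dim(R_S\cap R_{S^c}).
\end{equation}
For $i\notin J$, define
\[
U_i(J):=\{\bp_i\in\R^{M_i}:\ \bA_i^\top\bp_i\in R_J\}.
\]
Given an ordering of $[n]$, we write $U_i^-$ for $U_i(J)$ with $J$ the set of predecessors of $i$, and $U_i^+$ for $U_i(J)$ with $J$ the set of successors. Whenever an ordering is fixed, we relabel it as $1,\dots,n$. The subscripts ${<}i$ and ${>}i$ then refer to these two sets.

\begin{lemma}\label{l_tri}
For every ordering, the following hold.

{\rm(i)} There are matrices $\bL_i,\bL_i'$ such that all $(\ba,\bp)\in\cK$ satisfy
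\[
\ba_i-\bL_i\ba_{<i}\in(U_i^-)^\perp,\qquad \bp_i-\bL_i'\bp_{<i}\in U_i^+ .
\]

{\rm(ii)} For every $S\subset[n]$, both $\sum_{i\in S}\dim U_i^-$ and $\sum_{i\in S}\dim U_i^+$ are at least $\nu(S)$. For $S=[n]$, both equal $M-N$.
\end{lemma}

\begin{proof}
(i) We have $\bA_i(\ker\bA_{<i})=(U_i^-)^\perp$, so $\bL_i=\bA_i\bA_{<i}^\dagger$ works, where $\dagger$ denotes the pseudoinverse. Let $\bC$ be a matrix with range $\ker\bA^\top$ and row blocks $\bC_i$. Then
\[
\bC_i(\ker\bC_{<i})=\{\bp_i:\ \bp\in\ker\bA^\top,\ \bp_{<i}=\bzero\}=U_i^+,
\]
so $\bL_i'=\bC_i\bC_{<i}^\dagger$ works.

(ii) Filter $\ker\bA_S^\top$ by the index of the last nonzero block. The quotient at $i\in S$ is isomorphic to $U_i(\{j\in S:j<i\})$. This subspace is contained in $U_i^-$, and equals it if $S=[n]$. Reversing the ordering gives the claims for $U_i^+$.
\end{proof}

\section{The smallest number of variables}

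Define, with minima over all orderings of $[n]$,
\begin{equation}\label{delta}
\delta^\star:=N+\min\sum_{i=1}^n\rank\big(\bP_{U_i^-}\bP_{U_i^+}\big),\qquad
\delta^\circ:=N+\min\sum_{i=1}^n\dim\big(U_i^-\cap U_i^+\big).
\end{equation}

\subsection{A family of test functions}

A nonlinear scheme could identify a quadratic function from finitely many calls and then solve the problem without any memory. We therefore need functions that reveal only a countable amount of information away from the solution. Call a function \emph{rational polyhedral} if it is the maximum of finitely many affine functions with rational coefficients. There are countably many such functions.

\begin{lemma}\label{l_test}
For any $\bb,\bp\in\R^m$ there is a convex function $g:\R^m\to\R$ such that
\begin{equation}\label{sandwich}
\tfrac12\|\ba-\bb\|^2\le g(\ba)-\langle\bp|\ba-\bb\rangle\le\|\ba-\bb\|^2\qquad\forall\ba\in\R^m,
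\end{equation}
and every $\ba\ne\bb$ has a neighbourhood on which $g$ agrees with a rational polyhedral function. In particular, $g(\bb)=0$, and $g$ is differentiable at $\bb$ with gradient $\bp$.
\end{lemma}

\begin{proof}
Let $q_-\le q_+$ be the two quadratic bounds on $g$ required by \eqref{sandwich}. For an affine function $\ell\le q_+$, put $O_\ell=\{\ell>q_-\}$. We can write $\ell(\ba)=\langle\bp+2\bfe|\ba-\bb\rangle-t$ with $t\ge\|\bfe\|^2$. Then $\ba\in O_\ell$ implies $\|\ba-\bb-2\bfe\|^2<2\|\bfe\|^2$. Hence the distances from $\bb$ of any two points of $O_\ell$ differ by a factor less than $6$.

Every $\ba\ne\bb$ lies in $O_\ell$ for some rational affine $\ell\le q_+$. To obtain one, lower the tangent plane of $q_+$ at $\ba$ slightly, and then perturb its coefficients; strong convexity of $q_+$ keeps it below $q_+$.

Cover each compact shell $2^j\le\|\ba-\bb\|\le2^{j+1}$, $j\in\mathbb Z$, by finitely many such sets $O_\ell$, each meeting that shell. Let $g$ be the supremum of all the chosen $\ell$. Then $g\le q_+$ everywhere and $g>q_-$ off $\bb$. Being finite and convex, $g$ is continuous, so \eqref{sandwich} holds everywhere. A compact set not containing $\bb$ meets only finitely many of the chosen $O_\ell$. On this set, the remaining functions satisfy $\ell\le q_-<g$, so $g$ is a finite maximum there.
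\end{proof}

\subsection{The lower bound}

\begin{theorem}[Lower bound]\label{t_lower}
We have $d^\star\ge\delta^\star$ and $d^\circ\ge\delta^\circ$.
\end{theorem}

\begin{proof}
Consider a convergent scheme with $d$ variables. Given $(\bb,\bp)\in\cK$, write $\bb=\bA\bx^\star$, and let $g_i$ be the function of Lemma \ref{l_test} for $(\bb_i,\bp_i)$. Then $(\bb,\bp)$ is a KKT pair. By \eqref{sandwich}, the objective is at least $\frac12\|\bA(\bx-\bx^\star)\|^2$ and vanishes at $\bx^\star$, so $\bx^\star$ is its only minimizer. Choose a fixed point $\bz$ of the scheme for this problem, and consider the iteration that starts at $\bz$. Its output is $\bx^\star$. We say that a call to $g_i$ is \emph{exact} if it returns the point $\bb_i$.

\smallskip
\emph{Step 1: every function receives an exact call.} Suppose that $g_i$ does not. Choose $\bfe$ with $\bA_i^\top\bfe\ne\bzero$, and replace $g_i$ by
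\[
\tilde g_i(\ba)=\max\big\{g_i(\ba),\ \epsilon+\langle\bp_i+\epsilon\bfe|\ba-\bb_i\rangle\big\}.
\]
For small $\epsilon>0$, \eqref{sandwich} shows that $\tilde g_i=g_i$ at the finitely many points returned by calls to $g_i$. Since $\tilde g_i\ge g_i$, none of the answers changes. Thus $\bz$ is still a fixed point with output $\bx^\star$. The new problem is solvable, because its functions are finite and its objective is coercive. However, this objective is differentiable at $\bx^\star$ with gradient $\epsilon\bA_i^\top\bfe\ne\bzero$. This contradicts Definition \ref{d_conv}(b).

\smallskip
\emph{Step 2: there are countably many types of iteration.} If a call $(i,\bM,\by)$ returns $\ba\ne\bb_i$, then $g_i$ agrees near $\ba$ with a rational polyhedral function $\phi$. The answer is therefore $\ba=\prox_\phi^\bM(\by)$ and $\phi(\ba)$. The \emph{type} of the iteration records the sequence of indices, which calls are exact, and one such $\phi$ for each other call. The set of types is countable.

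Fix a type, and order $[n]$ by the first exact calls. Put
\[
W_i=\begin{cases}
U_i^+\cap(U_i^-)^\perp&\text{if the scheme is ordinary},\\
U_i^+\cap(U_i^-\cap U_i^+)^\perp&\text{otherwise}.
\end{cases}
\]
By Lemma \ref{l_tri}(i), $\xi_i:=\bb_i-\bL_i\bb_{<i}$ lies in $(U_i^-)^\perp$, and $\eta_i:=\bp_i-\bL_i'\bp_{<i}$ lies in $U_i^+$. Let $\bw_i=\bP_{W_i}\eta_i$.

\smallskip
\emph{Step 3: within a type, $(\bb,\bp)$ is a piecewise Lipschitz function of $(\bz,\bw_1,\dots,\bw_n)$.} We go through the calls in order. The induction hypothesis is that all previous answers, and the pairs $(\bb_j,\bp_j)$ of all functions that have already had an exact call, are such functions. By Definition \ref{d_scheme}, so is the argument $(\bM,\by)$ of the next call. Let $i$ be its index.

If the call is not exact, its answer is a locally Lipschitz function of $(\bM,\by)$, by Step 2 and (F1). If it is a repeated exact call, its answer $(\bb_i,0)$ is already known. If it is the first exact call to $g_i$, then $\bp_i=\bM(\by-\bb_i)$, since $\partial g_i(\bb_i)=\{\bp_i\}$. Hence
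\begin{equation}\label{recover}
\bM\xi_i+\eta_i=\bM(\by-\bL_i\bb_{<i})-\bL_i'\bp_{<i},\qquad\bP_{W_i}\eta_i=\bw_i ,
\end{equation}
where the right-hand sides are known. The left-hand sides define an injective linear map on $(U_i^-)^\perp\times U_i^+$. Indeed, suppose that $\bM\xi+\eta=\bzero$ and $\bP_{W_i}\eta=\bzero$.
\begin{itemize}
\item In the ordinary case, $\eta$ is a multiple of $\xi$. Thus $\eta\in W_i$, and $\eta=\xi=\bzero$.
\item Otherwise, $\eta\in U_i^-\cap U_i^+$. Thus $\|\xi\|_\bM^2=-\langle\xi|\eta\rangle=0$, and again $\xi=\eta=\bzero$.
\end{itemize}
The pseudoinverse of this injective map depends smoothly on $\bM$. So \eqref{recover} determines $(\bb_i,\bp_i)$ as a locally Lipschitz function of known quantities, which completes the induction.

\smallskip
\emph{Step 4: counting dimensions.} The $M$-dimensional space $\cK$ is covered by the images of the countably many maps of Step 3. Piecewise Lipschitz maps do not increase Hausdorff dimension. Hence $M\le d+\sum_i\dim W_i$ for at least one ordering. In the two cases,
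\[
\dim W_i=\dim U_i^+-\rank\big(\bP_{U_i^-}\bP_{U_i^+}\big)\quad\text{and}\quad\dim W_i=\dim U_i^+-\dim(U_i^-\cap U_i^+),
\]
respectively. Since $\sum_i\dim U_i^+=M-N$, we obtain $d\ge\delta^\star$ in the first case and $d\ge\delta^\circ$ in the second. Finally, $\delta^\star\ge\delta^\circ$, because $\bP_{U_i^-}\bP_{U_i^+}$ fixes $U_i^-\cap U_i^+$.
\end{proof}

\begin{remark}
Of Definition \ref{d_conv}(a), the proof uses only the existence of a fixed point. It thus rests on the same kind of hypothesis as the fixed-point encodings of \cite{ryu,mt,morin}, and Step 1 is a perturbation argument in the spirit of \cite{ryu}. Lemma \ref{l_test} is what removes linearity and the bound on the number of calls. Methods with a prescribed sequence of vanishing steps, such as \cite{passty}, are not stationary and are not covered.
\end{remark}

\subsection{Attainment for arbitrary matrices}

\begin{theorem}[Exact formula]\label{t_exact}
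For all matrices, $d^\star=\delta^\star$.
\end{theorem}

\begin{proof}
Fix an ordering that attains $\delta^\star$. The state space will be
\[
Z=\prod_{i=1}^n\big((U_i^-)^\perp+U_i^+\big).
\]
Its $i$th factor has dimension $M_i-\dim U_i^-+\rank(\bP_{U_i^-}\bP_{U_i^+})$, so $\dim Z=\delta^\star$ by Lemma \ref{l_tri}(ii). By Lemma \ref{l_tri}(i), the linear map
\[
\cE:\R^M\times\R^M\to\R^M,\qquad\cE(\ba,\bp)_i=\ba_i+\bp_i-\bL_i\ba_{<i}-\bL_i'\bp_{<i},
\]
sends $\cK$ into $Z$. For $\bs\in\R^M$, let $\kappa(\bs)=(\ba,\bp)$, where $\ba_i=\prox_{g_i}(\bs_i)$ and $\bp=\bs-\ba$. The map $\cE\circ\kappa$ is a bijection of $\R^M$. Its inverse $\cD:\bz\mapsto\bs$ is computed by the sweep
\[
\left\lfloor\begin{array}{l}
\bs_i:=\bz_i+\bL_i\ba_{<i}+\bL_i'\bp_{<i},\\
\ba_i:=\prox_{g_i}(\bs_i),\quad\bp_i:=\bs_i-\ba_i,
\end{array}\right.\qquad i=1,\dots,n.
\]
It has a Lipschitz constant that depends only on the matrices. Let $C$ be the product of this constant and $\|\cE\|$.

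Let $\cS$ be the operator of (F3) for $V=\ran\bA$ and $g(\ba)=\sum_ig_i(\ba_i)$. The residual $\varepsilon(\bs):=\|\bs-\cS\bs\|$ is $1$-Lipschitz and equals the distance from $\kappa(\bs)$ to $\cK$. It vanishes exactly when $\kappa(\bs)$ is a KKT pair. One iteration of the scheme is
\[
\left\lfloor\begin{array}{l}
\bs^k:=\cD\bz^k,\\
\tilde\bs^k:=\cS^j\bs^k,\ \text{with the least $j\ge0$ such that }\varepsilon(\cS^j\bs^k)\le\varepsilon(\bs^k)/(2+2C),\\
\bz^{k+1}:=\cE\,\bP_\cK\,\kappa(\tilde\bs^k).
\end{array}\right.
\]
The output is $\bA^\dagger\ba$, where $\ba$ comes from the sweep. All points at which calls are made are linear in the state and the earlier answers. For a solvable problem, $j$ is finite by (F3).

Since $\tilde\bs^k=\cD\cE\kappa(\tilde\bs^k)$, we have $\|\bs^{k+1}-\tilde\bs^k\|\le C\varepsilon(\tilde\bs^k)$. Consequently, for every fixed point $\bs^\star$ of $\cS$,
\[
\varepsilon(\bs^{k+1})\le\tfrac12\varepsilon(\bs^k),\qquad\|\bs^{k+1}-\bs^\star\|\le\|\bs^k-\bs^\star\|+\varepsilon(\bs^k).
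\]
The residuals are summable, so $\{\bs^k\}$ is bounded and has a cluster point with zero residual. Taking this point as $\bs^\star$ shows that the whole sequence converges to it. Hence $\bz^k=\cE\kappa(\bs^k)$ converges too. Finally, $\bz$ is a fixed point of the scheme if and only if $\varepsilon(\cD\bz)=0$. This gives both (a) and (b) of Definition \ref{d_conv}, and Theorem \ref{t_lower} gives the reverse inequality.
\end{proof}

\begin{remark}
Formula \eqref{delta} has the form of a minimal rank in a triangular completion problem. Rank conditions of this kind describe the lifting of linear schemes in \cite{morin}, and the memory of a given gradient method in \cite{vernimmen}. The scheme above settles the value of $d^\star$, but its inner loop works in $\R^M$ and has no fixed length. The next section gives a scheme without an inner loop.
\end{remark}

\section{Operator splitting based on two metrics}

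\subsection{The scheme}

Let $F_1,F_2$ be proper, l.s.c.\ and convex on a Euclidean space $X$, and let $h$ be convex and differentiable. We consider the minimization of $F_1+F_2+h$ when $F_1$ and $F_2$ are proximable in two \emph{different} metrics $\bH_1^{-1}$ and $\bH_2^{-1}$, which need not commute. Assume that $\beta\ge0$, $\theta>0$, $\bH_2\succ\bzero$, and
\begin{equation}\label{cond}
\bK:=\bH_1-\bH_2\succ\bzero,\qquad\bG:=(2-\beta)\bH_2-\theta\bK\succ\bzero,\qquad D_h(\bw,\bv)\le\tfrac\beta2\|\bw-\bv\|^2_{\bH_2^{-1}}
\end{equation}
for all $\bv,\bw\in X$. The scheme stores only $\bz^k\in X$:
\begin{equation}\label{two}
\left\lfloor\begin{array}{lll}
\bv^k&:=\prox_{F_1}^{\bH_1^{-1}}(\bz^k),&\bu^k:=\bH_1^{-1}(\bz^k-\bv^k),\\[3pt]
\bw^k&:=\prox_{F_2}^{\bH_2^{-1}}\big(\bv^k-\bH_2(\bu^k+\nabla h(\bv^k))\big),\quad&\br^k:=\bH_2^{-1}(\bv^k-\bw^k),\\[3pt]
\bz^{k+1}&:=\bz^k-\theta\bK\br^k.
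\end{array}\right.
\end{equation}
The two proximal steps give
\begin{equation}\label{incl}
\bu^k\in\partial F_1(\bv^k),\qquad\br^k-\bu^k-\nabla h(\bv^k)\in\partial F_2(\bw^k).
\end{equation}
Call $(\bv^\star,\bu^\star)$ a \emph{saddle point} if $\bu^\star\in\partial F_1(\bv^\star)$ and $-\bu^\star\in\partial F_2(\bv^\star)+\nabla h(\bv^\star)$. Then $\bv^\star$ minimizes $F_1+F_2+h$. By \eqref{incl}, the fixed points of \eqref{two} are exactly the points $\bz^\star=\bv^\star+\bH_1\bu^\star$ obtained from saddle points.

\subsection{The Bregman distance and the ergodic gap}

Define
\[
\Phi(\bz):=\tfrac12\|\bz\|_{\bK^{-1}}^2-\min_\bv\Big\{F_1(\bv)+\tfrac12\|\bv-\bz\|^2_{\bH_1^{-1}}\Big\}.
\]
By (F2), we have
\begin{equation}\label{phi}
\bK\nabla\Phi(\bz^k)=\bv^k+\bH_2\bu^k,\qquad
\tfrac12\|\bz'-\bz\|^2_{\bK^{-1}-\bH_1^{-1}}\le D_\Phi(\bz',\bz)\le\tfrac12\|\bz'-\bz\|^2_{\bK^{-1}}.
\end{equation}
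Since $\bK\prec\bH_1$, the function $\Phi$ is strongly convex, and $\nabla\Phi$ is a bijection with Lipschitz inverse. For $\bar\bv$ in the domain of $F_1+F_2$ and $\bar\bu\in X$, let $\bar\bz$ be the solution of $\bK\nabla\Phi(\bar\bz)=\bar\bv+\bH_2\bar\bu$, and define the gap
\[
\Pi(\bv,\bw;\bar\bv,\bar\bu):=F_1(\bv)+(F_2+h)(\bw)+\langle\bar\bu|\bw-\bv\rangle-(F_1+F_2+h)(\bar\bv).
\]
If $(\bar\bv,\bar\bu)$ is a saddle point, then $\bar\bz$ is the corresponding fixed point, and $\Pi\ge0$ by the subgradient inequalities.

\begin{lemma}\label{l_descent}
Under \eqref{cond}, for every such $(\bar\bv,\bar\bu)$,
\[
D_\Phi(\bz^{k+1},\bar\bz)\le D_\Phi(\bz^k,\bar\bz)-\theta\,\Pi(\bv^k,\bw^k;\bar\bv,\bar\bu)-\tfrac\theta2\|\br^k\|_\bG^2 .
\]
\end{lemma}

\begin{proof}
We drop the superscript $k$. Since $\bv-\bw=\bH_2\br$, convexity of $h$ and \eqref{cond} give
\[
h(\bw)-h(\bar\bv)\le\langle\nabla h(\bv)|\bw-\bar\bv\rangle+\tfrac\beta2\|\br\|_{\bH_2}^2 .
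\]
Adding the subgradient inequalities from \eqref{incl}, we obtain
\begin{align*}
\Pi(\bv,\bw;\bar\bv,\bar\bu)
&\le\langle\bu|\bv-\bar\bv\rangle+\langle\br-\bu|\bw-\bar\bv\rangle-\langle\bar\bu|\bH_2\br\rangle+\tfrac\beta2\|\br\|_{\bH_2}^2\\
&=\langle\br|\bv+\bH_2\bu-\bar\bv-\bH_2\bar\bu\rangle-\big(1-\tfrac\beta2\big)\|\br\|_{\bH_2}^2\\
&=\langle\bK\br|\nabla\Phi(\bz)-\nabla\Phi(\bar\bz)\rangle-\big(1-\tfrac\beta2\big)\|\br\|_{\bH_2}^2&&\text{by \eqref{phi}}.
\end{align*}
On the other hand,
\begin{align*}
D_\Phi(\bz^{k+1},\bar\bz)-D_\Phi(\bz,\bar\bz)
&=-\theta\langle\bK\br|\nabla\Phi(\bz)-\nabla\Phi(\bar\bz)\rangle+D_\Phi(\bz^{k+1},\bz)\\
&\le-\theta\langle\bK\br|\nabla\Phi(\bz)-\nabla\Phi(\bar\bz)\rangle+\tfrac{\theta^2}2\|\br\|_\bK^2&&\text{by \eqref{phi}}.
\end{align*}
Adding $\theta$ times the first estimate to the second proves the claim.
\end{proof}

\begin{theorem}[Convergence with two metrics]\label{t_two}
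Suppose that \eqref{cond} holds and that a saddle point exists. Then, for every $\bz^0$, the following hold.

{\rm(i) [Convergence]} The sequence $\{\bz^k\}$ converges to a fixed point, and $\{\bv^k\}$ and $\{\bw^k\}$ converge to the same minimizer of $F_1+F_2+h$.

{\rm(ii) [Ergodic gap]} For every $(\bar\bv,\bar\bu)$ as above,
\[
\Pi\Big(\frac1k\sum_{j=0}^{k-1}\bv^j,\ \frac1k\sum_{j=0}^{k-1}\bw^j;\ \bar\bv,\bar\bu\Big)\le\frac{D_\Phi(\bz^0,\bar\bz)}{\theta k}.
\]
The numerator is bounded when $(\bar\bv,\bar\bu)$ ranges over a bounded set.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{l_descent}, $D_\Phi(\bz^k,\bz^\star)$ is non-increasing for every fixed point $\bz^\star$, and $\br^k\to\bzero$. By \eqref{phi}, $\{\bz^k\}$ is bounded. Since $\br^k$ is a continuous function of $\bz^k$, any cluster point $\bz^\infty$ is a fixed point. The non-increasing sequence $D_\Phi(\bz^k,\bz^\infty)$ then tends to zero, so $\bz^k\to\bz^\infty$. The remaining claims follow by continuity.

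(ii) Sum Lemma \ref{l_descent} over the first $k$ iterations, and use the convexity of $\Pi$ in $(\bv,\bw)$. The last claim holds because $\bar\bz$ is a Lipschitz function of $(\bar\bv,\bar\bu)$.
\end{proof}

\begin{remark}
For scalar metrics and $h=0$, \eqref{two} is DRS with unequal step sizes. Nilsson, {\AA}kerman and Giselsson \cite{nilsson} showed that this iteration converges on convex problems, although it can diverge on monotone inclusions \cite{ryu}. The gradient enters as in Davis--Yin splitting \cite{dy}, and Moreau envelopes were used to analyze DRS in \cite{psb}. The additional point for matrix metrics is the factor $\bH_1-\bH_2$ in the update. It makes $\bv^k+\bH_2\bu^k$ the preconditioned gradient of $\Phi$ in \eqref{phi}.
\end{remark}

\subsection{Reduction along a partition of the terms}

We now apply \eqref{two} to \eqref{primal}. Take a partition $[n]=S_1\cup S_2$. Let $\bB_j=\bA_{S_j}$, and let $f_j$ be the separable sum of the $g_i$ with $i\in S_j$. On $X=\R^N\times\ker\bB_1^\top\times\ker\bB_2^\top$, define
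\begin{equation}\label{lift}
\begin{aligned}
F_1(\bx,\bq_1,\bq_2)&=f_1(\bB_1\bx+\bq_1)+\iota_{\{\bzero\}}(\bq_2),\\
F_2(\bx,\bq_1,\bq_2)&=f_2(\bB_2\bx+\bq_2)+\iota_{\{\bzero\}}(\bq_1),\\
\|(\bx,\bq_1,\bq_2)\|^2_{\bH_j^{-1}}&=\gamma_j^{-1}\big(\|\bB_j\bx\|^2+\|\bP_{\ker\bB_j}\bx\|^2+\|\bq_1\|^2+\|\bq_2\|^2\big).
\end{aligned}
\end{equation}
The device of adding variables that the other function forces to vanish appears in \cite{ov}. We take $h=0$ and $\beta=0$. For any $\gamma_1>0$, condition \eqref{cond} holds if first $\gamma_2$ and then $\theta$ are chosen small enough. These choices depend only on the matrices.

\begin{theorem}[The reduced scheme]\label{t_reduced}
With these parameters, the scheme \eqref{two}, \eqref{lift}, whose output is the first component of $\bv^k$, is linear, ordinary and convergent. It calls each $g_i$ once per iteration, in two parallel rounds, and has $M-\dim(R_{S_1}\cap R_{S_2})$ variables. In particular, $d^\star\le M-\lambda$.
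\end{theorem}

\begin{proof}
The dimension of $X$ is given by \eqref{cut}. The map $(\bx,\bq_1)\mapsto(\bB_1\bx+\bq_1,\bP_{\ker\bB_1}\bx)$ is a linear bijection onto the product of the space of $f_1$ and $\ker\bB_1$. Moreover, $\|\bB_1\bx+\bq_1\|^2=\|\bB_1\bx\|^2+\|\bq_1\|^2$. In these coordinates the proximal problem separates, and we find
\[
\prox_{F_1}^{\bH_1^{-1}}(\bx,\bq_1,\bq_2)=\big(\bP_{\ker\bB_1}\bx+\bB_1^\dagger\ba,\ \bP_{\ker\bB_1^\top}\ba,\ \bzero\big),\qquad\ba=\prox_{\gamma_1f_1}(\bB_1\bx+\bq_1).
\]
This takes one ordinary call to each $g_i$ with $i\in S_1$, and these calls are independent. The formula for $F_2$ is symmetric.

The function $F_1+F_2$ equals the objective of \eqref{primal} if $\bq_1=\bzero$ and $\bq_2=\bzero$, and is $+\infty$ otherwise. Hence the output at a fixed point minimizes \eqref{primal}. If $(\bA\bx^\star,\bp)$ is a KKT pair, then
\[
\bv^\star=(\bx^\star,\bzero,\bzero),\qquad\bu^\star=\big(\bB_1^\top\bp_{S_1},\ \bP_{\ker\bB_1^\top}\bp_{S_1},\ -\bP_{\ker\bB_2^\top}\bp_{S_2}\big)
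\]
is a saddle point, because $\bB_1^\top\bp_{S_1}=-\bB_2^\top\bp_{S_2}$. Theorem \ref{t_two} now applies.
\end{proof}

\begin{remark}\label{r_smooth}
A convex term $h(\bx)$ with $L$-Lipschitz gradient can be added to \eqref{primal} without any additional variable. One chooses $\gamma_2$ so small that also $\beta:=L\|\bH_2\|<2$. The proof is unchanged, with $\nabla h(\bx^\star)+\bA^\top\bp=\bzero$ in the KKT conditions.
\end{remark}

\section{Optimality and detection of the reduction}

\subsection{When the reduced scheme is optimal}

\begin{definition}\label{d_gp}
The matrices are in \emph{general position} if, for every ordering and every $i$,
\[
\rank\big(\bP_{U_i^-}\bP_{U_i^+}\big)=\min\{\dim U_i^-,\dim U_i^+\}.
\]
They have \emph{scalar coefficients} if $\bA_i=\bc_i^\top\otimes\I_m$ for some vectors $\bc_i$ and a common $m\ge1$.
\end{definition}

Scalar coefficients mean that the argument of each $g_i$ is a linear combination of unknown vectors in $\R^m$. This includes all problems with $M_i=1$. The next lemma shows that general position puts no restriction on the row spaces.

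\begin{lemma}\label{l_generic}
For arbitrary $\bA_1,\dots,\bA_n$ and almost all invertible $\bC_i\in\R^{M_i\times M_i}$, the matrices $\bC_1\bA_1,\dots,\bC_n\bA_n$ are in general position.
\end{lemma}

\begin{proof}
The row spaces do not change, and $U_i^\pm$ is replaced by $\bC_i^{-\top}U_i^\pm$. So we need the inner product with matrix $(\bC_i^\top\bC_i)^{-1}$ to have full rank as a pairing of $U_i^-$ with $U_i^+$. The minors of this pairing are rational functions of $\bC_i$, and there are finitely many orderings. It therefore suffices to find one suitable inner product for each pair of subspaces.

Take a basis of $U_i^-\cap U_i^+$. Extend it to $U_i^-$ by $\bfe_1,\dots,\bfe_s$ and to $U_i^+$ by $\bfe_1',\dots,\bfe_t'$, and complete the union to a basis of $\R^{M_i}$. Declare this basis orthonormal, except that $\bfe_j$ and $\bfe_j'$ have inner product $1/2$ for $j\le\min\{s,t\}$. This form is positive definite, and the pairing has full rank.
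\end{proof}

\begin{theorem}[Optimality]\label{t_optimal}
With $\lambda$ defined by \eqref{lambda}, the following hold.

{\rm(i)} If the matrices are in general position, then $d^\star=M-\lambda$.

{\rm(ii)} If they have scalar coefficients, or if one of them is injective, then $d^\circ=d^\star=M-\lambda$.

{\rm(iii)} For all matrices, $M-3\lambda\le d^\circ\le d^\star\le M-\lambda$.
\end{theorem}

\begin{proof}
All upper bounds follow from Theorem \ref{t_reduced}.

(i) Given an ordering, let $S=\{i:\dim U_i^-\le\dim U_i^+\}$. By Lemma \ref{l_tri}(ii) and \eqref{cut},
\begin{equation}\label{min}
N+\sum_i\min\{\dim U_i^-,\dim U_i^+\}\ge N+\nu(S)+\nu(S^c)\ge M-\lambda .
\end{equation}
Hence $\delta^\star\ge M-\lambda$, and Theorem \ref{t_lower} applies.

\smallskip
(ii) For scalar coefficients, each $U_i^\pm$ is $\{\bzero\}$ or $\R^m$. Thus $\dim(U_i^-\cap U_i^+)$ equals the minimum in \eqref{min}, and $\delta^\circ\ge M-\lambda$.

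For the remaining claims, fix an ordering that attains $\delta^\circ$, and write $R_i=R_{\{i\}}$. Let $E_i$ be a complement of $R_i\cap R_{>i}\cap R_{<i}$ in $R_i\cap R_{>i}$. Taking preimages under $\bA_i^\top$ gives $\dim E_i=\dim U_i^+-\dim(U_i^-\cap U_i^+)$. By Theorem \ref{t_lower} and Lemma \ref{l_tri}(ii),
\begin{equation}\label{save}
d^\circ\ge M-\sigma,\qquad\sigma:=\sum_i\dim E_i .
\end{equation}
The sum of the spaces $E_i$ is direct, because $E_i\subset R_i$ and $E_i\cap R_{<i}=\{\bzero\}$.

If $\bA_j$ is injective, then $R_j=\R^N$. Every $E_i$, including $E_j$, lies in $R_{[n]\setminus\{j\}}=R_j\cap R_{[n]\setminus\{j\}}$. Therefore
\begin{equation}\label{inj}
\sigma\le\dim R_{[n]\setminus\{j\}}\le\lambda ,
\end{equation}
which proves (ii).

\smallskip
(iii) We build a partition $(S,S')$ by inserting $i=n,n-1,\dots,1$ in turn. Just before $i$ is inserted, $R_S+R_{S'}=R_{>i}$. Putting $i$ into $S$ increases $\dim(R_S\cap R_{S'})$ by
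\[
\dim(R_i\cap R_{>i})-\dim(R_i\cap R_S)\ \ge\ \dim E_i-\dim(E_i\cap R_S).
\]
The same holds for $S'$. The two possible increases thus add up to at least
\[
2\dim E_i-\dim(E_i\cap R_S)-\dim(E_i\cap R_{S'})\ \ge\ \dim E_i-\dim(E_i\cap R_S\cap R_{S'}).
\]
Always choose the larger increase, and let $Y$ be the final intersection $R_S\cap R_{S'}$. It contains all the earlier ones. Since the sum of the $E_i$ is direct,
\[
2\dim Y\ge\sigma-\sum_i\dim(E_i\cap Y)\ge\sigma-\dim Y .
\]
Hence $\sigma\le3\dim Y\le3\lambda$, and \eqref{save} completes the proof.
\end{proof}

\subsection{Explicit formulas}

\begin{corollary}\label{c_comp}
For $\min_\bx f(\bx)+\sum_{i=1}^lg_i(\bB_i\bx)$, with nonzero $\bB_i\in\R^{M_i\times N}$ whose stack is $\bB$,
\[
d^\circ=d^\star=N+\sum_{i=1}^lM_i-\rank\bB .
\]
In particular, the sum of $n\ge2$ functions on $\R^N$ needs exactly $(n-1)N$ variables.
\end{corollary}

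\begin{proof}
The matrix of $f$ is the identity. The lower bound follows from \eqref{save} and \eqref{inj}. The upper bound is Theorem \ref{t_reduced}, with $f$ alone in one group.
\end{proof}

\begin{remark}
The last statement extends the bound of \cite{mt} to nonlinear schemes with repeated calls and adaptive metrics. The cases $l=1,2$ are the two problems studied in \cite{xue}, whose hybrid schemes for $l=2$ have $N+2M_1+M_2$ variables. For $l=1$, the primal-dual metric
\[
\begin{bmatrix}\I/\tau_1&-\bB^\top\\-\bB&\I/\tau_2\end{bmatrix}\succeq\bzero
\]
has a kernel of dimension at most the multiplicity of the largest singular value of $\bB$. For a generic square $\bB$, removing this kernel leaves at least $2N-1$ variables, whereas $d^\star=N$.
\end{remark}

\begin{corollary}\label{c_matroid}
Let $\bA_i=\bc_i^\top\otimes\I_m$, and let $r(J)$ be the rank of $\{\bc_j\}_{j\in J}$. Then
\[
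d^\circ=d^\star=N+m\max_{J\subset[n]}\big(|J|-2r(J)\big).
\]
Thus $N$ variables suffice if and only if $|J|\le2r(J)$ for all $J$. For rational $\bc_i$, the number $d^\star$ and an optimal partition can be computed in polynomial time.
\end{corollary}

\begin{proof}
We have $M=mn$ and $\lambda=m\max_S\big(r(S)+r(S^c)\big)-N$. This maximum is the largest size of a union of two independent subsets of $[n]$, and it is attained by taking one of the two subsets as $S$. Apply (F4) and Theorem \ref{t_optimal}(ii).
\end{proof}

\begin{remark}
Consider $\sum_{ij}g_{ij}(x_i-x_j)$, summed over the edges of a connected graph in which one vertex value is fixed at zero. By Corollary \ref{c_matroid}, the least number of auxiliary variables equals the least number of edges left uncovered by two forests. It is zero for a two-dimensional grid, and by Remark \ref{r_smooth} a smooth data term does not increase it. The same combinatorial quantity is known in circuit theory, through the maximally distant trees of Kishi and Kajitani \cite{kk}.
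\end{remark}

\subsection{Hardness of detecting the redundancy}

\begin{theorem}[Hardness]\label{t_hard}
Computing $d^\star$ from rational matrices is NP-hard, even if they are in general position and $M_i\le3$ for all $i$. The same holds for the least number of variables of a convergent ordinary scheme that is linear and calls each function once.
\end{theorem}

\begin{proof}
Take a simple graph on $[n]$ with edge set $E$ and all degrees $M_i\in\{1,2,3\}$, and let $\bx\in\R^E$. Let $\mathbf J_i$ extract the coordinates of the edges at vertex $i$. Let $\bV_i$ be the leading $M_i\times M_i$ block of
\[
\begin{bmatrix}1&1&1\\1&2&4\\1&3&9\end{bmatrix},
\]
all of whose minors are positive, and put $\bA_i=\bV_i^{-1}\mathbf J_i$. Then $\bA$ is injective and $M=2|E|$. The space $R_S\cap R_{S^c}$ is spanned by the coordinate vectors of the edges between $S$ and $S^c$. So $\lambda$ is the size of a maximum cut.

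For any ordering, $U_i^-$ is spanned by the columns of $\bV_i^\top$ that correspond to edges joining $i$ to its predecessors. The remaining columns span $U_i^+$. The matrix of inner products between these two bases is a submatrix of $\bV_i\bV_i^\top$. All its minors are positive by the Cauchy--Binet formula, so it has full rank. The matrices are therefore in general position, and Theorem \ref{t_optimal}(i) gives
\[
d^\star=2|E|-\text{(size of a maximum cut)}.
\]
The linear scheme of Theorem \ref{t_reduced} attains this value. Both claims now follow from (F5).
\end{proof}

\begin{remark}\label{r_sharp}
General position cannot be dropped from Theorem \ref{t_optimal}(i). For a simple graph without isolated vertices, take $\bA_i=\mathbf J_i$. Then $U_i^-\perp U_i^+$, so $d^\star=|E|$ by Theorem \ref{t_exact}, while $\lambda$ is still the size of a maximum cut. A triangle gives $d^\star=3<4=M-\lambda$. For complete graphs, $(M-d^\star)/\lambda\to2$. Hence the constant $3$ in Theorem \ref{t_optimal}(iii) cannot be replaced by a number smaller than $2$.
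\end{remark}

\section{Concluding remarks}

For stationary schemes with ordinary proximity operators and piecewise Lipschitz calls, the smallest number of variables is given by \eqref{delta}. In general position, it depends only on the block sizes and the row spaces. Nonlinear updates, adaptive steps and repeated calls then save nothing over a linear scheme with two parallel rounds. The analysis of that scheme replaces the fixed metric of the proximal point framework by the Bregman distance of $\Phi$, which depends on the objective.

Two limitations should be noted. First, outside the cases of Theorem \ref{t_optimal}(i)--(ii), we attain $d^\star$ in general only with an inner loop. The exact minimum for linear schemes is not determined there; we know only that it lies between $d^\star$ and $M-\lambda$. Second, our results concern memory and not speed. The reduced scheme solves linear systems, and its admissible steps depend on the conditioning of $\bB_1$ and $\bB_2$. How the best convergence constant depends on the number of variables remains open.

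\end{document}
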